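# A Short Dynamic Program for Minimum Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that, for every fixed $0<\delta<1$, a minimum Steiner tree for $k$ terminals in an $n$-vertex graph with nonnegative real edge costs can be found in time $O\big((2+\delta)^k n^{10+2\log_2(1/\delta)}\big)$, counting additions and comparisons of costs as single steps. This reproves the $O^*((2+\delta)^k)$ theorem of Fuchs, Kern, Mölle, Richter, Rossmanith and Wang [5], and lowers the degree of their polynomial factor from roughly $\delta^{-1/2}$ to $O(\log(1/\delta))$. The proof consists of one induction and one application of the binomial theorem.

## 1. Introduction

An instance of the Steiner tree problem consists of a connected graph $G=(V,E)$ with $n$ vertices, costs $c:E\to\mathbb R_{\ge0}$, and a set $Y\subseteq V$ of $k\ge1$ terminals. The task is to find a cheapest tree containing $Y$. For a nonempty set $Z\subseteq V$, let $T(Z)$ be a cheapest tree containing $Z$, and let $\tau(Z)$ be its cost. We write $Z\cup v$ for $Z\cup\{v\}$. Adding or comparing two costs takes one step, and $O^*$ suppresses factors polynomial in $n$.

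Dreyfus and Wagner [2] solved the problem in time $O^*(3^k)$. Mölle, Richter and Rossmanith [8] and Fuchs et al. [5] lowered the base to $2+\delta$ for every $\delta>0$. Two bounds are given in [5]:

$$O\big((2+\delta)^k\, n^{11\ln(1/\delta)/\delta}\big)\qquad\text{for }0<\delta<1, \tag{1}$$

$$(2+\delta)^k\, n^{O\left((\ln(1/\delta)/\delta)^{\zeta}\right)}\qquad\text{for }\tfrac12<\zeta\le1\text{ and small }\delta. \tag{2}$$

Vygen [10] achieves $O(nk\,2^k n^{\log_2k})$, where the degree in $n$ grows with $k$. Time $O^*(2^k)$ is possible when the costs are polynomially bounded integers [1]. See [6] for recent bounds in terms of $n$ alone.

Like [5], we use the Dreyfus–Wagner algorithm for small sets, so we recall it. It computes $\tau(X\cup v)$ for all nonempty $X\subseteq Z$ and all $v\in V$. For $|X|=1$ this is a distance. For $|X|\ge2$,

$$\tau(X\cup v)=\min_{w\in V,\ \emptyset\ne X'\subsetneq X}\Big(\operatorname{dist}(v,w)+\tau(X'\cup w)+\tau\big((X\setminus X')\cup w\big)\Big).$$

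Indeed, each term on the right pays for a connected subgraph containing $X\cup v$. To attain equality, root $T(X\cup v)$ at $v$ and let $w$ be the lowest common ancestor of $X$. Take $X'=\{w\}$ if $w\in X$, and otherwise a nonempty part of $X$ consisting of its vertices in the subtree of one child of $w$. There are at most $3^{|Z|}$ pairs $X'\subseteq X\subseteq Z$, so $T(Z)$ is found in time $O(3^{|Z|}n^3)$. Apart from Dijkstra's shortest path algorithm, we need no other tool.

The algorithm of [5] guesses about $1/\varepsilon$ additional terminals that cut an optimal tree into pieces with about $\varepsilon k$ terminals each, and keeps them throughout the computation. To reach (2), it uses pieces of many different sizes, which requires a separate analysis of the middle levels of the table and an iterated refinement. Here we instead allow an additional terminal to be *forgotten* once it has been used. Repeated halving then shows that $\log_2(1/\varepsilon)$ of them at a time are enough. One algorithm with one size threshold thus gives both the exponential bound (Section 2) and the better polynomial factor (Section 3).

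## 2. Lowering the Exponential Base

Fix an integer $d\ge0$ and put $\varepsilon=2^{-d}$. Call a set $Z\subseteq V$ *small* if $|Z|\le\varepsilon k+2$. Think of $U\subseteq V$ as a set of vertices already known to be connected. We allow two kinds of *moves*:

- **Attach:** go from $U$ to $U\cup Z$ at cost $\tau(Z)$, where $Z$ is small and meets $U$.
- **Forget:** go from $U$ to $U\setminus\{v\}$ at cost $0$, where $v\in U$.

The following lemma says that a large set can be attached by such moves, with no loss in cost and with few extra vertices present at any time.

**Lemma 1.** *Let $j\ge0$ be an integer, and let $U,Z\subseteq V$ satisfy $U\cap Z\neq\emptyset$ and $|Z|\le2^j\varepsilon k+2$. Then there is a sequence of moves from $U$ to $U\cup Z$, of total cost at most $\tau(Z)$, in which every set has at most $j$ vertices outside $U\cup Z$.*

*Proof.* We use induction on $j$. If $Z$ is small, and in particular if $j=0$, one move suffices. So assume $j\ge1$ and $|Z|>2$.

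Root $T(Z)$ anywhere, and let $v$ be a deepest vertex whose subtree contains more than half of $Z$. Then each of the components $C_1,\dots,C_m$ of $T(Z)-v$ contains at most half of $Z$. The sets $Z_i=(Z\cap V(C_i))\cup v$ have union $Z\cup v$, and they are contained in edge-disjoint subtrees of $T(Z)$, namely the branches at $v$. Hence

$$|Z_i|\le\frac{|Z|}2+1\le2^{j-1}\varepsilon k+2\qquad\text{and}\qquad\sum_{i=1}^m\tau(Z_i)\le\tau(Z).$$

Number the components so that $U$ meets $Z_1$, and put $U_0=U$ and $U_i=U_{i-1}\cup Z_i$. For $i\ge2$, the set $U_{i-1}$ meets $Z_i$ as well, because both contain $v$. By induction, we can go from $U_{i-1}$ to $U_i$ at cost at most $\tau(Z_i)$, through sets with at most $j-1$ vertices outside $U_i$. Since $U_i\subseteq U\cup Z\cup v$, these sets have at most $j$ vertices outside $U\cup Z$.

Doing this for $i=1,\dots,m$ brings us to $U\cup Z\cup v$ at cost at most $\tau(Z)$. Finally, forget $v$ if $v\notin U\cup Z$. ∎

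The algorithm looks for a cheapest sequence of moves.

**Algorithm AF ("Attach and Forget")**

1. Build the digraph $D$ whose nodes are the sets $U\subseteq V$ with $|U\setminus Y|\le d$ and whose arcs are the moves between these sets.
2. Pick $y\in Y$ and find a cheapest path in $D$ from $\{y\}$ to $Y$.
3. Output a spanning tree of the graph $H$ formed by $y$ and the trees $T(Z)$ of the sets $Z$ attached along this path.

**Theorem 1.** *For every $d\ge0$, Algorithm AF outputs a minimum Steiner tree for $Y$.*

*Proof.* Since $|Y|=2^d\varepsilon k$, Lemma 1 applies with $U=\{y\}$, $Z=Y$ and $j=d$. It gives a path in $D$ from $\{y\}$ to $Y$ of cost at most $\tau(Y)$. So the path found in Step 2 costs at most $\tau(Y)$, and therefore so does $H$.

Now build $H$ move by move, starting from the vertex $y$. It always is connected and contains the current set $U$, because each attached tree shares a vertex with $U$. At the end it contains $Y$. Its spanning tree is thus a Steiner tree for $Y$ of cost at most $\tau(Y)$. ∎

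**Theorem 2.** *Algorithm AF runs in time $O(8^d\,n^{d+3}\,b^k)$, where*

$$b=2(1+\varepsilon)(3/\varepsilon)^{\varepsilon}.$$

*Since $b\to2$ as $d\to\infty$, a minimum Steiner tree can be found in time $O^*((2+\delta)^k)$ for every fixed $\delta>0$.*

*Proof.* To build $D$, run through all $S\subseteq V\setminus Y$ with $|S|\le d$. There are at most $n^d$ such sets, since each arises from a $d$-tuple of vertices by deleting the terminals. For each of the at most $2^{k+d}$ sets $U\subseteq Y\cup S$, list the forget moves from $U$. Then, for each small $Z\subseteq Y\cup S$ meeting $U$, run the Dreyfus–Wagner algorithm on $Z$ and list the attach move. This produces every arc of $D$.

As $D$ has at most $2^n$ nodes, Dijkstra's algorithm with a binary heap takes $O(n)$ steps per node and arc. Steps 2 and 3 therefore fit within the time allowed for Step 1, which is of order

$$n^d\cdot2^{k+d}\cdot n^3\sum_{0\le i\le\varepsilon k+2}\binom{k+d}{i}3^i .$$

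For $i\le\varepsilon k+2$ we have $3^i\le(3/\varepsilon)^{\varepsilon k+2}\varepsilon^i$. By the binomial theorem, the sum is at most

$$(3/\varepsilon)^{\varepsilon k+2}(1+\varepsilon)^{k+d}.$$

The bound follows, because $(3/\varepsilon)^2=9\cdot4^d$ and $(1+\varepsilon)^d\le e^{d/2^d}<2$. ∎

**Remark 1.** The choices $d=5$ and $d=8$ give running times $O(2.38^kn^8)$ and $O(2.07^kn^{11})$.

**Remark 2.** The constant hidden in Theorem 2 is absolute, so $d$ may depend on $k$. For $d=\lceil\log_2k\rceil$ we have $1/(2k)<\varepsilon\le1/k$, and hence $b^k=O(k2^k)$. The running time becomes $2^kn^{\log_2k+O(1)}$, which is the bound of [10] up to a polynomial factor.

## 3. Bounding the Polynomial Factor

The algorithm needs no modification. It only remains to choose $d$.

**Proposition 1.** *For every fixed $0<\delta<1$, a minimum Steiner tree can be found in time*

$$O\big((2+\delta)^k\,n^{10+2\log_2(1/\delta)}\big).$$

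*Proof.* Take $d=6+\lceil2\log_2(1/\delta)\rceil$. Then $d+3\le10+2\log_2(1/\delta)$ and $\sqrt\varepsilon\le\delta/8$. Using $\ln(1+\varepsilon)\le\varepsilon$ and $\ln t\le\sqrt t$, we get

$$\ln\frac b2\;\le\;\varepsilon\ln\frac{3e}{\varepsilon}\;\le\;3\sqrt\varepsilon\;\le\;\frac{3\delta}8\;\le\;\frac\delta2-\frac{\delta^2}8\;\le\;\ln\Big(1+\frac\delta2\Big).$$

So $b\le2+\delta$, and Theorems 1 and 2 apply. ∎

Proposition 1 implies (2), because $\log(1/\delta)=o(\delta^{-\zeta})$ as $\delta\to0$. It does so for every $\zeta>0$, not only for $\zeta>\frac12$. For $\delta\le\frac12$ it implies (1) exactly as written, because

$$10+2\log_2(1/\delta)\le12\log_2(1/\delta)\le11\ln(1/\delta)/\delta .$$

For $\frac12<\delta<1$ our exponent is below $12$, which gives (1) up to a fixed polynomial factor. Some such factor has to be understood in (1): its exponent tends to $0$ as $\delta\to1$, whereas even $k=2$ requires time $\Omega(n)$.

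**Historical Note.** Adding terminals and attaching small Dreyfus–Wagner trees is the idea of [8] and [5], and our attach move is essentially the recursion of [5]. The vertex $v$ in Lemma 1 is Jordan's centroid [7]. Fomin et al. [4] split a Steiner tree recursively at such a vertex, which becomes a new terminal, to obtain polynomial-space algorithms. The idea of holding only logarithmically many Steiner vertices at a time should be credited to Vygen [10]. Reusing storage across recursive calls is familiar from Savitch's theorem [9], and Feldman and Ruhl [3] solve Steiner problems by finding cheapest sequences of moves in a token game. What this note adds is the combination of these ideas in Lemma 1, which stops the halving at size $\varepsilon k+2$. I have not found this argument, or the degree $O(\log(1/\delta))$, in the literature.

## References

[1] A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto (2007), Fourier Meets Möbius: Fast Subset Convolution, in: Proceedings of the 39th STOC, pp. 67–74.

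[2] S. E. Dreyfus and R. A. Wagner (1972), The Steiner Problem in Graphs, *Networks*, 1, 195–207.

[3] J. Feldman and M. Ruhl (2006), The Directed Steiner Network Problem is Tractable for a Constant Number of Terminals, *SIAM Journal on Computing*, 36, 543–561.

[4] F. V. Fomin, F. Grandoni, D. Kratsch, D. Lokshtanov and S. Saurabh (2013), Computing Optimal Steiner Trees in Polynomial Space, *Algorithmica*, 65, 584–604.

[5] B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith and X. Wang (2007), Dynamic Programming for Minimum Steiner Trees, *Theory of Computing Systems*, 41, 493–500.

[6] M. Hajiaghayi and D. Mittal (2026), Weighted Steiner Tree in Subexponential Time, arXiv:2612.02338.

[7] C. Jordan (1869), Sur les assemblages de lignes, *Journal für die reine und angewandte Mathematik*, 70, 185–190.

[8] D. Mölle, S. Richter and P. Rossmanith (2006), A Faster Algorithm for the Steiner Tree Problem, in: Proceedings of the 23rd STACS, pp. 561–570.

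[9] W. J. Savitch (1970), Relationships Between Nondeterministic and Deterministic Tape Complexities, *Journal of Computer and System Sciences*, 4, 177–192.

[10] J. Vygen (2011), Faster Algorithm for Optimum Steiner Trees, *Information Processing Letters*, 111, 1075–1079.
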